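# Divergence of a Smoothing Levenberg-Marquardt Type Method for $P_0$ LCP and the Role of $Q_0$ Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Chen proposed a smoothing Levenberg–Marquardt type method for the linear complementarity problem and asserted that its iterates are bounded when the solution set is nonempty and bounded. We show that this fails for $P_0$ matrices. For any parameters and any bounded set of starting points, there is a $3\times3$ $P_0$ problem with a unique, strictly complementary and nonsingular solution on which the method diverges from all of these points. The cause is a disconnected level set of the merit function. For $P_0$ matrices of order at most two the assertion is true. We also prove that, for a $P_0$ matrix, the smoothing system (with positive smoothing parameter) has a convex range if and only if the matrix is $Q_0$. In that case the level sets are connected, and a change of the damping term drives the residual to zero on every feasible problem.

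*Mathematics subject classification:* 65K05, 90C33.

*Key words:* LCP, Levenberg–Marquardt method, Smoothing technique, $P_0$ matrix, $Q_0$ matrix, Global convergence.

## 1. Introduction

Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for $w=(x,y)$ such that

$$y=Mx+q,\qquad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1}$$

We write $X$ for its solution set. The problem is *feasible* if all conditions except $x^Ty=0$ can be met. The matrix $M$ is $P_0$ if its principal minors are nonnegative, $R_0$ if $X=\{0\}$ for $q=0$, and $Q_0$ if (1) is solvable whenever it is feasible. See [6] for these classes.

Many methods for (1) decrease a merit function built from the Fischer–Burmeister function. When $M$ is $P_0$, the stationary points of this merit function are solutions [8], so global convergence depends on whether the iterates are bounded. Boundedness is known under each of the following groups of conditions:

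(i). $M$ is $R_0$. Then all level sets are bounded [16];

(ii). $M$ is $P_*$ (for example, positive semidefinite), $X$ is nonempty, and a suitable continuation method is used [11];

(iii). $M$ is $P_0$, $X$ is nonempty and bounded, and a Tikhonov type term is added to the equations [7, 10].

Zhang and Chen [17] apply a Levenberg–Marquardt type method to a smoothing system $F(w,\tau)=0$ that has no Tikhonov term. Their global convergence theorem assumes bounded iterates, and after their Assumption 3.1 they assert that boundedness of $X$ suffices for this. If so, their method would have the same scope as those in (iii). So we ask how far a descent method for $\|F\|$ can be globally convergent within the class $P_0$. We obtain three answers.

First, the assertion is false for $n=3$, even if the solution is unique, strictly complementary and nonsingular (Theorem 3.1). A level set of $\|F\|$ has a component that contains no solution. No method that keeps both the residual and its linearization below that level can get from this component to the solution. The method of [17] can be made to fail from all points of any prescribed bounded set.

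Second, the assertion is true for $P_0$ matrices with $n\le2$ (Theorem 4.1). So the example has the smallest possible order.

Third, for a $P_0$ matrix, $F$ maps $\{\tau>0\}$ onto a convex set if and only if $M$ is $Q_0$. This is also equivalent to connectedness of the level sets for all $q$ and all ellipsoidal norms (Theorem 5.1). On $P_0\cap Q_0$, a modified method drives the residual to zero on every feasible problem (Theorem 5.2). Every other $P_0$ matrix yields a counterexample to both methods after one variable is added (Theorem 5.3).

The closest structural results are the following. For monotone problems, the ranges of related interior point and smoothing maps are convex [9, 13], and the underlying theory of centers extends to $P_*$ matrices [14]. Jones and Gowda [12] proved that the solution set of a $P_0$ problem is connected if it has a bounded component. Our example shows that this does not extend to level sets. Aganagić and Cottle [2, 3] characterized the $P_0$ matrices for which all problems, or all feasible problems, are solvable, and our Lemma 5.1 adapts their sign reversal argument. The class $P_0\cap Q_0$ contains all row sufficient matrices, all $P_*$ matrices and $P_0\cap R_0$. To our knowledge, its characterization by convexity and the convergence of a smoothing method on the whole class are new.

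We use $\|\cdot\|$ for the 2-norm and $\|\cdot\|_\infty$ for the maximum norm. Vector inequalities and minima are componentwise. We put $u=(w,\tau)=(x,y,\tau)$ and $H=\{u:\tau>0\}$.

Section 2 collects properties of the smoothing system. Section 3 recalls the algorithm and gives the example. Section 4 treats $n\le2$, and Section 5 treats $Q_0$ matrices. Conclusions are drawn in Section 6.

## 2. Some Basic Results

As in [17], let

$$p(a,b,\tau)=a+b-\rho,\qquad \rho=\sqrt{a^2+b^2+2\tau^2},$$

let $\phi_\tau(x,y)$ have the components $p(x_i,y_i,\tau)$, and define for $\tau\ge0$

$$F(u)=\begin{pmatrix}Mx+q-y\\ \phi_\tau(x,y)\\ \tau\end{pmatrix},\qquad \Psi(u)=\frac12\|F(u)\|^2 .$$

We denote the three blocks of $F$ by $(r,s,\tau)$. For $\rho>0$, the gradient of $p$ is

$$(A,B,d)=(1-a/\rho,\ 1-b/\rho,\ -2\tau/\rho),$$

and $(A_i,B_i,d_i)$ denotes its value at $(x_i,y_i,\tau)$.

We use the following standard facts [6]. The set of $q$ for which (1) is solvable is closed, being a finite union of polyhedral cones. If $M$ is $P_0$, then so is $M^T$, and

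$$z_i(Mz)_i<0\ \text{ for all } i \text{ with } z_i\ne0\quad\Longrightarrow\quad z=0. \tag{2}$$

**Lemma 2.1.** *For $\tau\ge0$, the function $p$ has the following properties:*

*(i). It is concave, and $p(a,b,\tau)\le\min\{a,b\}$;*

*(ii). $(2-\sqrt2)|\min\{a,b\}|\le|p(a,b,0)|\le(2+\sqrt2)|\min\{a,b\}|$, and $|p(a,b,\tau)-p(a,b,0)|\le\sqrt2\tau$. Moreover, $p(a,b,0)$ has the sign of $\min\{a,b\}$;*

*(iii). $A,B\ge0$, $A+B\ge2-\sqrt2$ and $d\le0$. If $\tau>0$ or $p\ne0$, then $A,B>0$;*

*(iv). $p^2$ has a globally Lipschitz gradient, and $|pd|\le5\tau$.*

*Proof.* Parts (i)–(iii) follow from the formulas. The first pair of inequalities in (ii) is from [16]. On $R^3$, the function $p^2$ is positively homogeneous of degree two and smooth away from the origin. Hence it is $C^1$, with a bounded Hessian away from the origin. Finally, $|p|\le(1+\sqrt2)\rho$ gives $|pd|\le5\tau$. ∎

Thus $\|F'\|$ on $H$, and the Lipschitz constant $L$ of $\nabla\Psi$, are bounded in terms of $n$ and $\|M\|$ only.

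**Lemma 2.2.** *(i). If $M$ is $P_0$, then $F$ is a diffeomorphism of $H$ onto an open set $F(H)$.*

*(ii). For any $M$, if $F(u^k)\to0$, then $X\ne\emptyset$ and $dist(w^k,X)\to0$.*

*Proof.* (i). Suppose $F(u)=F(\tilde u)$ and put $z=x-\tilde x$. Then $\tau=\tilde\tau$ and $Mz=y-\tilde y$. Since $p$ is strictly increasing in $a$ and $b$, we have $z_i(Mz)_i<0$ whenever $z_i\ne0$. So $u=\tilde u$ by (2). Similarly, $F'(u)\Delta=0$ gives $\Delta\tau=0$, $\Delta y=M\Delta x$ and $A_i\Delta x_i+B_i\Delta y_i=0$. Hence $\Delta=0$, and the inverse function theorem applies.

(ii). By Lemma 2.1(ii), $m^k=\min\{x^k,y^k\}\to0$. The pair $(x^k-m^k,y^k-m^k)$ solves (1) with $q$ replaced by $q-r^k+(M-I)m^k$, which tends to $q$. Hence $X\ne\emptyset$. The map $w\mapsto(Mx+q-y,\min\{x,y\})$ is piecewise affine. By Robinson's theorem [15], $dist(w,X)$ is at most a constant times the norm of this map whenever that norm is small enough. ∎

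The next lemma describes sequences that may be unbounded.

**Lemma 2.3.** *Let $u^j\in H$, let $F(u^j)$ be bounded, and let $\nabla\Psi(u^j)\to0$. The data may depend on $j$, provided that they converge to some $(M,q)$. Along a subsequence, $(r,s,\tau)$ and all $(A_i,B_i,d_i)$ converge, and all $x_i,y_i$ converge in $(-\infty,+\infty]$. The limits, denoted by the same letters, satisfy*

$$r_i=B_is_i,\qquad (M^Tr)_i=-A_is_i,\qquad \tau+\sum_i d_is_i=0. \tag{3}$$

*For each $i$, exactly one of the following holds:*

*(a). $x_i=+\infty$, $y_i=s_i$ and $(A_i,B_i,d_i)=(0,1,0)$;*

*(b). $y_i=+\infty$, $x_i=s_i$ and $(A_i,B_i,d_i)=(1,0,0)$;*

*(c). $x_i,y_i$ are finite, $s_i=p(x_i,y_i,\tau)$, and $A_i,B_i>0$ if $s_i\ne0$.*

*Proof.* By Lemma 2.1(i) and (ii), $x_i^j$ and $y_i^j$ are bounded below and their minimum is bounded. This gives the subsequence. The three cases follow from the formulas for $p$ and its gradient. Equations (3) are the limits of the $y$, $x$ and $\tau$ components of $\nabla\Psi$. ∎

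## 3. Algorithm Model and Divergence

At $u^k\in H$, put $F_k=F(u^k)$, $J_k=F'(u^k)$ and $\mu_k=\|F_k\|^\delta$. The subproblem of [17] is

$$\min_{\Delta=(\Delta w,\Delta\tau)}\ \theta_k(\Delta)=\frac12\|F_k+J_k\Delta\|^2+\frac{\mu_k}2\|\Delta\|^2\qquad\text{s.t.}\quad|\Delta\tau|\le\frac{\tau^k}{1+\mu_k}. \tag{4}$$

We state the method without a termination test.

**Algorithm 3.1** (Zhang and Chen [17]).

Step 0. Take $\alpha,\beta,\gamma\in(0,1)$, $\delta\in(0,2]$ and $u^0\in H$. Set $k=0$;

Step 1. Let $\Delta^k$ solve (4);

Step 2. If $\|F(u^k+\Delta^k)\|\le\gamma\|F_k\|$, set $t_k=1$ and go to Step 4;

Step 3. Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $\Psi(u^k+t\Delta^k)\le\Psi(u^k)+\alpha t\nabla\Psi(u^k)^T\Delta^k$;

Step 4. Set $u^{k+1}=u^k+t_k\Delta^k$, increase $k$ by one and return to Step 1.

The iterates stay in $H$, and $\|F_k\|$ does not increase. Since $\theta_k(\Delta^k)\le\theta_k(0)$ and $t_k\le1$, we also have

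$$\|F_k+J_k(u^{k+1}-u^k)\|\le\|F_k\|. \tag{5}$$

**Lemma 3.1.** *Let $0<h\le R$. There is $c>0$, depending only on $h$, $R$, $n$, the parameters and an upper bound for $\|M\|$, such that $h\le\|F_k\|\le R$ implies*

$$\Psi(u^k)-\Psi(u^{k+1})\ge c\|\Delta^k\|^2,\qquad \|\Delta^k\|\ge c\|\nabla\Psi(u^k)\|. \tag{6}$$

*Proof.* Since $0$ is feasible in (4), optimality gives $\nabla\theta_k(\Delta^k)^T\Delta^k\le0$. Hence $\nabla\Psi(u^k)^T\Delta^k\le-\mu_k\|\Delta^k\|^2$. If Step 3 is used, then $t_k\ge\min\{1,2\beta(1-\alpha)\mu_k/L\}$, and the decrease is at least $\alpha t_k\mu_k\|\Delta^k\|^2$. If Step 2 accepts the step, the decrease is at least

$$(1-\gamma^2)\theta_k(0)\ge\tfrac12(1-\gamma^2)\mu_k\|\Delta^k\|^2.$$

This proves the first inequality.

If the constraint in (4) is inactive, then $\nabla\Psi(u^k)=-(J_k^TJ_k+\mu_kI)\Delta^k$. If it is active, this equation still holds in the $w$ components, and Lemma 2.1(iv) gives

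$$|\partial_\tau\Psi(u^k)|\le(1+5n)\tau^k=(1+5n)(1+\mu_k)|\Delta\tau^k|.$$

The second inequality follows. ∎

**Lemma 3.2.** *Suppose that $M$ is $P_0$ and $\lim\|F_k\|>0$. Then $\Delta^k\to0$, $\nabla\Psi(u^k)\to0$ and $\|w^k\|\to\infty$.*

*Proof.* The first two statements follow from (6). If a subsequence were bounded, Lemma 2.3 would apply to it with case (c) for all $i$. By (3), $r_i(M^Tr)_i=-A_iB_is_i^2<0$ whenever $r_i\ne0$. Then (2) gives $r=0$, and (3) gives $s=0$ and $\tau=0$. This contradicts $\lim\|F_k\|>0$. ∎

The line search tests only the end point of a step. The next lemma shows that a step nevertheless cannot jump over a ridge of the residual.

**Lemma 3.3.** *If $u,u^+\in H$, then every $\tilde u$ on the segment joining them satisfies*

$$\|F(\tilde u)\|_\infty\le\max\{\|F(u)\|,\ \|F(u^+)\|,\ \|F(u)+F'(u)(u^+-u)\|\}.$$

*Proof.* Every component of $F$ is concave. On the segment, it therefore lies above its chord and below its linearization at $u$. ∎

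Now we give the example. For $0<\epsilon\le1$, let

$$M=\begin{pmatrix}0&2&-\epsilon\\0&1&-\epsilon\\0&0&\epsilon^2\end{pmatrix},\qquad q=\begin{pmatrix}0\\1\\-3\epsilon\end{pmatrix}. \tag{7}$$

The matrix is triangular with a nonnegative diagonal, so it is $P_0$. Solving from the last row upwards gives the unique solution

$$x^*=(0,2,3/\epsilon),\qquad y^*=(1,0,0).$$

This solution is strictly complementary. The Jacobian $F'(w^*,0)$ exists, and it is nonsingular because the lower right $2\times2$ block of $M$ is nonsingular. The problem is also strictly feasible, as $x=(1,4,4/\epsilon)$ shows.

**Lemma 3.4.** *Problem (7) has the following properties:*

*(i). If $\tau\ge0$ and $\epsilon x_3=1$, then $\|F(u)\|_\infty>0.1$;*

*(ii). If $\tau\ge0$ and $\epsilon x_3<1$, then $\|F(u)\|>\sqrt2\epsilon$;*

*(iii). For each $R\ge1$ there is $\nu\in(0,1)$ such that $\|\nabla\Psi(u)\|\ge\nu$ whenever $\epsilon\le\nu$, $u\in H$, $|\epsilon x_3|\le\nu$ and $0.1\le\|F(u)\|\le R$.*

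*Proof.* (i). Suppose $\|F(u)\|_\infty\le0.1$. Then $y_1\ge s_1\ge-0.1$. From $r_1=2x_2-1-y_1$ we get $x_2\ge0.4$, and from $r_2=x_2-y_2$ we get $y_2\ge0.3$. Hence

$$s_2\ge p(0.3,0.3,0.1)=0.6-\sqrt{0.2}>0.1,$$

a contradiction.

(ii). We have $r_3+s_3\le r_3+y_3=\epsilon(\epsilon x_3-3)<-2\epsilon$.

(iii). Otherwise there is a sequence along which $\epsilon\to0$, $\epsilon x_3\to0$, $\nabla\Psi\to0$ and $0.1\le\|F\|\le R$. Apply Lemma 2.3. Since $x_2-y_2$ is bounded, both $x_2$ and $y_2$ have finite limits. So do $y_1$ and $y_3$, and in the limit

$$r_1=2x_2-y_1,\qquad r_2=x_2+1-y_2,\qquad r_3=-y_3.$$

Equations (3) give

$$A_1s_1=0,\qquad 2r_1+(A_2+B_2)s_2=0,\qquad A_3s_3=0. \tag{8}$$

If $i\in\{1,3\}$ and $s_i\ne0$, then $A_i=0$. So case (a) holds, which gives $r_i=y_i=s_i$ and $d_i=0$. For $i=3$ this contradicts $r_3=-y_3$. Hence $s_3=0$.

Suppose $s_1\ne0$. Then $x_2=s_1$, and $s_1s_2<0$ by (8). As $x_2\ge s_2$, we must have $s_1>0>s_2$. Now $\tau+d_2s_2=0$ and $d_2\le0$ give $\tau=0$. Also $x_2>0$ and $y_2=x_2+1-B_2s_2>0$. Therefore $s_2=p(x_2,y_2,0)>0$, a contradiction.

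So $s_1=r_1=0$. Then (8) and (3) give $(r,s,\tau)=0$, contrary to $\|F\|\ge0.1$. ∎

**Theorem 3.1.** *Consider problem (7) with $0<\epsilon<1/30$, and let*

$$V=\{u\in H:\ \epsilon x_3<1,\ \|F(u)\|<0.1\}.$$

*(i). The set $V$ is open and nonempty. Let $\{u^k\}\subset H$ be any sequence with $u^0\in V$ and*

$$\|F(u^{k+1})\|\le0.1,\qquad\|F(u^k)+F'(u^k)(u^{k+1}-u^k)\|\le0.1\qquad\text{for all }k. \tag{9}$$

*Then $\epsilon x_3^k<1$ and $\|F(u^k)\|>\sqrt2\epsilon$ for all $k$.*

*(ii). For all parameters and all $u^0\in V$, Algorithm 3.1 gives*

$$\|w^k\|\to\infty,\qquad\lim\|F_k\|\ge\sqrt2\epsilon,\qquad\Delta^k\to0,\qquad\nabla\Psi(u^k)\to0. \tag{10}$$

*(iii). For any parameters and any bounded set $S\subset H$, there is $\epsilon_0>0$ such that (10) holds for all $\epsilon<\epsilon_0$ and all $u^0\in S$.*

*Proof.* (i). Let $\hat w$ be given by $x=0$ and $y=(0,1,0)$. Then $\|F(\hat w,0)\|=3\epsilon<0.1$, so $(\hat w,\tau)\in V$ for small $\tau>0$. Openness is clear. By (9), Lemma 3.3 and Lemma 3.4(i), no segment $[u^k,u^{k+1}]$ meets the hyperplane $\epsilon x_3=1$. Now apply Lemma 3.4(ii).

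(ii). The monotonicity of $\|F_k\|$ and (5) imply (9). So (10) follows from (i) and Lemma 3.2.

(iii). Choose $R\ge1$ such that $|x_3|\le R$ and $\|F(u)\|\le R$ for all $u\in S$ and all $\epsilon\le1$. Take $c$ from Lemma 3.1 with $h=0.1$, and $\nu$ from Lemma 3.4(iii). Neither depends on $\epsilon$. Put

$$K=\left\lceil\frac{R^2}{c^3\nu^2}\right\rceil,\qquad\epsilon_0=\min\left\{\frac1{30},\ \frac{\nu}{R+KR/\sqrt c}\right\}.$$

Let $\epsilon<\epsilon_0$, and let $N\le\infty$ be the first index with $\|F_N\|<0.1$. By (6), $\|\Delta^k\|\le R/\sqrt c$ for $k<N$. Hence $|\epsilon x_3^k|\le\nu$ for $k\le\min\{N,K\}$.

If $N>K$, then each of the first $K$ steps decreases $\Psi$ by at least $c^3\nu^2$. This is impossible because $\Psi(u^0)\le R^2/2$. So $N\le K$ and $u^N\in V$, and (ii) applies from that iterate on. ∎

**Remark.** (i). The theorem refutes the assertion following Assumption 3.1 of [17]. It does not contradict Theorem 3.2 of [17], which assumes bounded iterates. By (10), a termination test on the step or on the gradient, as suggested in [17], is eventually passed at a point far from the solution.

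(ii). Part (i) of the theorem does not depend on the rule for $\mu_k$. Inequality (5) holds for any nonnegative damping term that vanishes at $0$, any trust region and any stepsize in $[0,1]$. Nonmonotone line searches are covered as long as they keep $\|F\|\le0.1$.

(iii). The obstruction persists for other NCP functions. Let $\chi$ be an NCP function with $|\min\{a,b\}|\le C|\chi(a,b)|$, where $C\ge1$, and put $G(w)=(Mx+q-y,(\chi(x_i,y_i))_i)$. Lemmas 2.1(ii) and 3.4(i) give $\|G\|>1/(40C)$ on the hyperplane $\epsilon x_3=1$, while $\|G(\hat w)\|=3\epsilon$. So for $\epsilon<1/(120C)$, no path along which $\|G\|$ is nonincreasing joins $\hat w$ to $w^*$.

## 4. Global Convergence in Dimension at Most Two

We show that three variables are needed. We use the Łojasiewicz inequality [4]: if $f$ is semialgebraic and $C^1$ near $\bar z$, then there are $c>0$ and $\kappa\in(0,1)$ such that $\|\nabla f(z)\|\ge c|f(z)-f(\bar z)|^\kappa$ near $\bar z$. The passage from such an inequality to finite length is standard [1]. The difficulty here is to obtain it along a sequence that tends to infinity.

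**Theorem 4.1.** *Suppose that $n\le2$, $M$ is $P_0$ and $X\ne\emptyset$. Then, for all parameters and all $u^0\in H$, Algorithm 3.1 gives $F_k\to0$ and $dist(w^k,X)\to0$. In particular, the iterates are bounded if $X$ is bounded.*

*Proof.* By Lemma 2.2(ii), it suffices to exclude $\Psi_\infty:=\lim\Psi(u^k)>0$. Assume that this holds, and put $\Gamma_k=\Psi(u^k)-\Psi_\infty$. By Lemma 3.2, $\|w^k\|\to\infty$ and $\nabla\Psi(u^k)\to0$. We claim that, for some $\kappa\in(0,1)$,

$$\|\nabla\Psi(u^k)\|\ge\Gamma_k^\kappa\qquad\text{for all large }k. \tag{11}$$

Given (11), concavity and (6) yield

$$\Gamma_k^{1-\kappa}-\Gamma_{k+1}^{1-\kappa}\ge(1-\kappa)c^2\|\Delta^k\|$$

for large $k$. So $\sum\|\Delta^k\|<\infty$, which contradicts $\|w^k\|\to\infty$.

If (11) fails, there are indices $k_j\to\infty$ with $\|\nabla\Psi(u^{k_j})\|<\Gamma_{k_j}^{1-1/j}$. Pass to a further subsequence as in Lemma 2.3. Since $\Gamma_k\to0$, it suffices to prove along this subsequence that

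$$\|\nabla\Psi(u^k)\|\ge c'\Gamma_k^\kappa\quad\text{for some }c'>0,\ \kappa\in(0,1)\text{ and all large }k. \tag{12}$$

Call $i$ *divergent* if case (a) or (b) holds. At least one index is divergent. For such an index, let $\ell_i$ be the one of $x_i,y_i$ that tends to infinity, and let $z_i$ be the other. Then $z_i^k\to s_i$. Put $\omega_i^2=z_i^2+2\tau^2$. We have

$$p(x_i,y_i,\tau)=z_i-e_i,\qquad e_i=\frac{\omega_i^2}{\ell_i+\sqrt{\ell_i^2+\omega_i^2}}.$$

Let $\hat F$ be obtained from $F$ by replacing this component by $z_i$ for each divergent $i$, and let $\hat\Psi=\frac12\|\hat F\|^2$. Then $\Psi=\hat\Psi+\sum E_i$, where $E_i=-z_ie_i+e_i^2/2$. Direct calculation shows that, along the subsequence,

$$|E_i|+\|\nabla E_i\|=O(\omega_i^2/\ell_i),\qquad\text{and}\qquad E_i\le-c_1/\ell_i\ \text{ if }s_i>0, \tag{13}$$

for some $c_1>0$ and all large $k$. Fix $(x^*,y^*)\in X$ and write $M=(m_{ij})$.

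*Case 1: all indices are divergent.* Here $\hat F(u)=\hat Ju+(q,0,0)$ is affine. By (3), the limit $f$ of $\hat F(u^k)$ has the form $(r,s,0)$ and satisfies $\hat J^Tf=0$. It lies in the range of $\hat F$, which is closed. Hence $\hat F(u)-f$ lies in the range of $\hat J$ and is orthogonal to $f$, for every $u$. Taking $u=0$ and using (3), we obtain

$$0<\|f\|^2=r^Tq=r^T(y^*-Mx^*)=\sum_i s_i(A_ix_i^*+B_iy_i^*).$$

So some $s_i$ is positive. To prove $s\ge0$, it remains to exclude $n=2$ with $s_1s_2<0$. Since $x^k$ is unbounded, there are two possibilities up to renumbering.

- Suppose $x_1=x_2=+\infty$. Then $Mx^k$ is bounded, so the projection of $x^k$ onto $\ker M$ is positive for large $k$. As $m_{11},m_{22}\ge0$, this gives $m_{12},m_{21}\le0$. By (3), $r=s$ and $M^Ts=0$. If $s_1s_2<0$, these signs force $M=0$. But then $2s=r+y=q=y^*\ge0$, a contradiction.
- Suppose $x_1=y_2=+\infty$. Then $m_{11}=0$ and $m_{21}>0$, so $m_{12}\le0$ because $\det M\ge0$. By (3), $r=(s_1,0)$ and $s_2=-m_{12}s_1$. Hence $s_1s_2\ge0$.

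Thus $s\ge0$. Put $\sigma_k=\|\hat F(u^k)-f\|\to0$. By the orthogonality above,

$$\hat\Psi(u^k)-\Psi_\infty=\sigma_k^2/2,\qquad\|\nabla\hat\Psi(u^k)\|\ge c_2\sigma_k,$$

where $c_2$ is the least positive singular value of $\hat J$. If $s_i=0$, then $\omega_i^2\le2\sigma_k^2$ at $u^k$. So (13) gives, for large $k$,

$$0\le\Gamma_k\le\sigma_k^2-\sum_{i:\,s_i>0}c_1/\ell_i^k .$$

Hence $1/\ell_i^k=O(\sigma_k^2)$ if $s_i>0$. By (13) again, $\|\nabla E_i\|=O(\sigma_k^2)$ for every $i$. Therefore $\|\nabla\Psi(u^k)\|\ge c_2\sigma_k/2\ge c_2\Gamma_k^{1/2}/2$ for large $k$, which is (12).

*Case 2: $n=2$ and only one index, say $1$, is divergent.* Then $x_1=+\infty$, while $x_2$ and $y$ are finite. So the first column of $M$ is zero, $r_1=y_1=s_1$, and (3) gives

$$m_{12}x_2+q_1=2s_1,\qquad m_{12}s_1+(A_2+m_{22}B_2)s_2=0,\qquad\tau+d_2s_2=0. \tag{14}$$

We show that $s_1>0$. If $s_1=0$, then $s_2=0$ by (14) and case (c). So $(r,s,\tau)=0$, contrary to $\Psi_\infty>0$. Suppose $s_1<0$. Then $m_{12}(x_2-x_2^*)=2s_1-y_1^*<0$, and $s_2$ has the sign of $m_{12}$.

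- If $m_{12}>0$, then $x_2^*>x_2\ge s_2>0$ and $y_2^*\ge m_{22}x_2+q_2=y_2+B_2s_2>0$. This contradicts complementarity.
- If $m_{12}<0$, then $s_2<0$, and (14) gives $\tau=0$. Also $x_2>x_2^*\ge0$ and $y_2=m_{22}x_2+q_2-B_2s_2\ge y_2^*\ge0$. So $s_2=p(x_2,y_2,0)\ge0$, a contradiction.

Thus $s_1>0$, and (13) gives

$$\hat\Gamma_k:=\hat\Psi(u^k)-\Psi_\infty\ge\Gamma_k+c_1/x_1^k .$$

The function $\hat\Psi$ is semialgebraic and $C^1$, and it depends only on the convergent variables $(x_2,y,\tau)$. Hence $\|\nabla\hat\Psi(u^k)\|\ge c_3\hat\Gamma_k^\kappa$ for some $c_3>0$, $\kappa\in(0,1)$ and all large $k$. Moreover, $\|\nabla E_1\|=O(1/x_1^k)=O(\hat\Gamma_k)$ and $\hat\Gamma_k\to0$. So $\|\nabla\Psi(u^k)\|\ge c_3\hat\Gamma_k^\kappa/2\ge c_3\Gamma_k^\kappa/2$ for large $k$, which is (12). ∎

## 5. $Q_0$ Matrices and a Modified Algorithm

The leading $2\times2$ block of (7) is not $Q_0$: with $q=(-1,0)$ it gives a feasible problem without a solution. We now show that this is the source of the obstruction. The first lemma follows the idea of [2, 3].

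**Lemma 5.1.** *Let $M\in P_0\cap Q_0$, and let $v\ne0$ satisfy $v\ge0$ and $Mv\ge0$. Let $T$ be an index set with $\operatorname{supp}v\subset T$ and $(Mv)_i=0$ for $i\in T$. Then no vector $z$ satisfies*

$$(Mz)_i>0\quad(i\in T),\qquad z_i\ge0\quad(i\notin T). \tag{15}$$

*Proof.* Suppose that (15) has a solution. The hypotheses remain true if $T$ is replaced by a subset that contains $\operatorname{supp}v$. So we may assume that $T$ is minimal among such sets for which (15) is solvable. Then every solution $z$ of (15) satisfies

$$z_i<0\qquad(i\in T\setminus\operatorname{supp}v), \tag{16}$$

since otherwise $i$ could be removed from $T$.

Let $z^0$ solve (15). Define $a,b\in R^n$ by

$$(a_i,b_i)=(z_i^0,\ (Mz^0)_i)\quad(i\in T),\qquad(a_i,b_i)=(0,\ \min\{(Mz^0)_i,-1\})\quad(i\notin T).$$

The LCP with $q=Ma-b$ has the feasible point $x=z^0-a$, so it has a solution $x$. The vector $z=x+a$ satisfies

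$$z\ge a,\qquad Mz\ge b,\qquad(z-a)^T(Mz-b)=0.$$

In particular, it satisfies (15), and hence (16).

Put $z'=z-\lambda v$ with $\lambda>0$ large. For $i\in T$, we have $z_i'<0$ and $(Mz')_i=(Mz)_i>0$. For $i\notin T$, either $z_i'=0$, or $z_i'=z_i>0$ and $(Mz')_i\le(Mz)_i=b_i<0$. As $T$ is nonempty, this contradicts (2). ∎

**Lemma 5.2.** *If $M\in P_0\cap Q_0$, then*

$$F(H)=\{(r,s,\tau):\ \tau>0,\text{ and there is }w\text{ with }Mx+q-y=r,\ \phi_\tau(x,y)\ge s\}. \tag{17}$$

*Proof.* The inclusion $\subset$ is clear. Let $(r,s,\tau)$ belong to the right side, let $w^0$ be a corresponding point, and put $s^0=\phi_\tau(w^0)\ge s$. We first show that the closed set

$$C=\{w:\ Mx+q-y=r,\ s\le\phi_\tau(w)\le s^0\}$$

is bounded.

Otherwise there are $w^j\in C$ with $\|x^j\|\to\infty$ and $x^j/\|x^j\|\to v\ne0$. Since $x^j,y^j\ge s$, we have $v\ge0$ and $Mv\ge0$. Passing to a subsequence, we may assume that $T=\{i:x_i^j>x_i^0\}$ does not depend on $j$. Then $\operatorname{supp}v\subset T$. For $i\in T$, strict monotonicity of $p$ and $\phi_\tau(w^j)\le s^0$ give $s_i\le y_i^j<y_i^0$. Hence $(Mv)_i=0$ on $T$, and $z=x^0-x^j$ solves (15). This contradicts Lemma 5.1.

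So $C$ is compact. The set of $s'$ in the box $[s,s^0]$ with $(r,s',\tau)\in F(H)$ equals $\phi_\tau(C)$, so it is nonempty and closed. It is also open in the box by Lemma 2.2(i). Hence it is the whole box, and it contains $s$. ∎

For the converse, we write $F_q$ when the vector $q$ has to be shown.

**Lemma 5.3.** *Let $M$ be $P_0$ but not $Q_0$. There is an affine map $t\mapsto q(t)$ such that:*

*(i). The problem with $q(0)$ has a solution $\tilde w$;*

*(ii). $q(1)>0$, and the only solution for $q(1)$ is $(0,q(1))$;*

*(iii). $h_0:=\inf\{\|F_{q(1/2)}(u)\|_\infty:\tau\ge0\}$ is positive.*

*Proof.* There is an unsolvable problem with $q=\bar y-M\bar x$ and $\bar x,\bar y\ge0$. Since the unsolvable $q$ form an open set, we may take $\bar y>0$. Put

$$q(t)=2t\bar y-2(1-t)M\bar x.$$

Then (i) holds with $\tilde w=(2\bar x,0)$. A solution for $q(1)$ has $x_i(Mx)_i=-2x_i\bar y_i$, so (ii) follows from (2). Part (iii) follows from Lemma 2.2(ii). ∎

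**Theorem 5.1.** *For a $P_0$ matrix $M$, the following are equivalent:*

*(i). $M$ is $Q_0$;*

*(ii). For every $q$, the map $F$ is a diffeomorphism of $H$ onto a convex set;*

*(iii). For every $q$, every nonsingular matrix $W$ and every $c>0$, the set $\{u\in H:\|WF(u)\|<c\}$ is empty or connected;*

*(iv). The conclusion of (iii) holds for every $q>0$.*

*Proof.* If (i) holds, the right side of (17) is convex because $p$ is concave. With Lemma 2.2(i), this gives (ii). Under (ii), the set in (iii) is homeomorphic to the intersection of $F(H)$ with an open ellipsoid, which is convex. So (ii) implies (iii). Clearly (iii) implies (iv).

Suppose that (i) fails. Apply Lemma 5.3 and take $q=q(1)>0$. Put

$$f=F(\tilde w,0)=(q(1)-q(0),0,0).$$

This vector is nonzero, since $q(0)$ is solvable and $q(1/2)$ is not. We have $F(u)-f/2=F_{q(1/2)}(u)$, so $\|F(u)-f/2\|\ge h_0$ on $H$.

Write each $g\in R^{2n+1}$ as $g=\xi(g)f+g_\perp$ with $g_\perp\perp f$. Choose $W$ such that

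$$\|Wg\|^2=\xi(g)^2+4\|g_\perp\|^2/h_0^2.$$

On the set $\{u\in H:\|WF(u)\|<2\}$ we have $\|F(u)_\perp\|<h_0$, and therefore $\xi(F(u))\ne1/2$. For small $\tau>0$, this set contains $(0,q(1),\tau)$, where $\xi(F)$ is near $0$, and $(\tilde w,\tau)$, where $\xi(F)$ is near $1$. So the set is disconnected, and (iv) fails. ∎

The convexity in Theorem 5.1 concerns the values of $F$. This suggests measuring the damping term in the same space.

**Algorithm 5.1.** Run Algorithm 3.1 with the term $\mu_k\|\Delta\|^2$ in (4) replaced by $\mu_k\|J_k\Delta\|^2$.

If $M$ is $P_0$, the unconstrained minimizer of the new subproblem is the damped Newton step

$$\Delta^k=-\frac1{1+\mu_k}J_k^{-1}F_k. \tag{18}$$

It has $\Delta\tau^k=-\tau^k/(1+\mu_k)$, so it satisfies the constraint in (4) with equality. The sequence $\|F_k\|$ is still nonincreasing, and (5) still holds. In the next proof, concavity controls the sign of the linearization error, as in Burke and Xu [5].

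**Theorem 5.2.** *Let $M$ be $P_0$, and fix any parameters. Algorithm 5.1 gives $F_k\to0$ for every feasible problem with matrix $M$ and every $u^0\in H$ if and only if $M$ is $Q_0$. In that case $dist(w^k,X)\to0$ on every feasible problem, and the iterates are bounded if $X$ is also bounded.*

*Proof.* Necessity and the last sentence follow from Lemma 2.2(ii). Let $M$ be $Q_0$, and let $\bar w$ be a feasible point. Write $F_k=(r^k,s^k,\tau^k)$ and put

$$\lambda_k=\frac{t_k}{1+\mu_k}\in(0,1),\qquad\pi_k=\prod_{j<k}(1-\lambda_j).$$

By (18) and the concavity of $p$,

$$r^k=\pi_kr^0,\qquad\tau^k=\pi_k\tau^0,\qquad s^k\le\pi_ks^0. \tag{19}$$

Suppose that $\Psi_\infty=\lim\Psi(u^k)>0$. Then Step 2 accepts only finitely many steps. Since

$$\nabla\Psi(u^k)^T\Delta^k=-2\Psi(u^k)/(1+\mu_k), \tag{20}$$

every other step decreases $\Psi$ by at least $2\alpha\Psi_\infty\lambda_k$. Hence $\sum\lambda_k<\infty$, and $\pi_k$ decreases to some $\pi_\infty>0$. By (19), all $F_k$ lie in the compact set

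$$D=\{(\pi r^0,s,\pi\tau^0):\ \pi_\infty\le\pi\le1,\ s\le\pi s^0,\ \|s\|\le\|F_0\|\}.$$

At the point $\pi u^0+(1-\pi)(\bar w,0)$, the first and third blocks of $F$ are $\pi r^0$ and $\pi\tau^0$. The second block is at least $\pi s^0$, by concavity and $\phi_0(\bar w)\ge0$. So $D\subset F(H)$ by (17).

By Lemma 2.2(i), the iterates therefore lie in a compact subset of $H$, and $\Delta^k$ is bounded. The right side of (20) is bounded away from zero, and $\nabla\Psi$ is Lipschitz. Hence the stepsizes in Step 3 are bounded away from zero. Since $\mu_k\le\mu_0$, this contradicts $\sum\lambda_k<\infty$. ∎

The necessity in Theorem 5.2 comes from problems without a solution. The last theorem shows that every $P_0$ matrix outside $Q_0$ also produces failure on a uniquely solvable problem.

**Theorem 5.3.** *Let $M\in R^{n\times n}$ be $P_0$ but not $Q_0$. Then $M$ is the leading block of the matrix of a $P_0$ LCP of order $n+1$ with the following properties:*

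*(i). The solution is unique and strictly complementary, and $F'$ is nonsingular there;*

*(ii). There is a nonempty open set of starting points from which Algorithms 3.1 and 5.1, with any parameters, both give $\lim\|F_k\|>0$. From these points Algorithm 3.1 gives $\|w^k\|\to\infty$.*

*Proof.* Take $q(t)$, $\tilde w$ and $h_0$ from Lemma 5.3, and let $0<\epsilon<h_0$. Consider the data

$$\begin{pmatrix}M&\epsilon(q(1)-q(0))\\0&\epsilon^2\end{pmatrix},\qquad\begin{pmatrix}q(0)\\-\epsilon\end{pmatrix}.$$

The matrix is block triangular with $P_0$ diagonal blocks, so it is $P_0$. Put $t=\epsilon x_{n+1}$. The first $n$ rows form the LCP with data $(M,q(t))$, and the last row is $y_{n+1}=\epsilon(t-1)$. A solution must have $t=1$, and Lemma 5.3(ii) then determines it. It is strictly complementary. Only $x_{n+1}$ is positive among the $x$ variables, and the corresponding diagonal entry is $\epsilon^2\ne0$. So $F'$ is nonsingular there. This proves (i).

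Let $V=\{u\in H:\ t<1/2,\ \|F(u)\|<h_0\}$. The point $\tilde w$, extended by $x_{n+1}=y_{n+1}=\tau=0$, has residual $\epsilon$. So the open set $V$ is nonempty. On the hyperplane $t=1/2$ we have $\|F\|_\infty\ge h_0$. By (5) and Lemma 3.3, neither algorithm leaves $V$. On $V$,

$$r_{n+1}+s_{n+1}\le\epsilon(t-1)<-\epsilon/2,$$

so $\|F_k\|$ is bounded away from zero. The last statement follows from Lemma 3.2. ∎

**Remark.** The added variable cannot be omitted in general. The leading $2\times2$ block of (7) is $P_0$ but not $Q_0$, yet by Theorem 4.1, Algorithm 3.1 drives the residual to zero on every solvable problem with this matrix.

## 6. Conclusions

For $P_0$ matrices, the assumption of bounded iterates in [17] can be replaced by that of a nonempty bounded solution set when $n\le2$. It cannot be replaced when $n=3$, even for a unique, strictly complementary and nonsingular solution. The failure comes from the merit function, so no rule for the damping parameter removes it. Among $P_0$ matrices, the $Q_0$ matrices are exactly those for which the smoothing system has a convex range. On this class, one change in the subproblem makes the residual tend to zero on every feasible problem.

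We have not determined for which matrices of order at least three the unmodified Algorithm 3.1 always converges. Theorem 5.2 also gives no rate of convergence, and it does not show that the iterates are bounded when $X$ is unbounded.
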